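# Planar Autologistic Models in an External Field: Gibbs Sampling up to the Critical Point and Adaptive Exchange Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-site simulation of the autologistic (Ising) model on the square lattice, with nonnegative bounded interaction β and an external field. On an L × L square, the logarithm of the Gibbs sampler's relaxation time, maximized over all external fields, is shown to have exact order log L + L(β − β_c)₊, where β_c is the critical value. In particular, the critical model has polynomial relaxation time under every field, including site-dependent fields of mixed sign. Beyond the critical point, we prove that simulated tempering in interaction and field has polynomial relaxation time on fine monotone ladders of polynomial size. This holds on squares and other domains without holes or bottlenecks, uniformly over bounded fields of one sign, and the sign may differ between levels. It follows that a version of the adaptive exchange algorithm samples the posterior of the two-parameter model on such domains, under a uniform prior, to total variation error ε in time polynomial in the number of sites and 1/ε. This version uses a fine parameter grid, a small gain and local resampling. The guarantee holds for every dataset and needs no initial knowledge of the normalizing constants.

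**Keywords:** Autologistic Model; Critical Slowing Down; Exchange Algorithm; Maximal Correlation; Simulated Tempering.

## 1 Introduction

Bayesian computation for binary spatial data is most difficult when the dependence is strong. Let $D\subset\mathbb Z^2$ be a set of $n$ sites, and let $E$ be its set of nearest-neighbor edges. The autologistic model (Besag, 1974) assigns to $y\in\{-1,1\}^D$ the likelihood

$$
f(y|\theta)=\frac{\varphi(y,\theta)}{\kappa(\theta)},\qquad 
\varphi(y,\theta)=\exp\Big\{\sum_{v\in D}h_vy_v+\beta\sum_{uv\in E}y_uy_v\Big\},\tag{1}
$$

where $\theta=(h,\beta)$ and $\beta\ge0$. In the two-parameter model, $h_v=\alpha\psi_v$ for a known covariate $\psi\in[0,1]^D$, usually $\psi\equiv1$, and we write $\theta=(\alpha,\beta)$. A uniform prior gives the posterior

$$
\pi(\theta|y)\propto \varphi(y,\theta)/\kappa(\theta),\qquad \theta\in\Theta=[-1,1]\times[0,1].\tag{2}
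$$

The set $\Theta$ contains the critical point $(0,\beta_c)$, where $\beta_c=\frac12\log(1+\sqrt2)\approx0.44$. For $\psi\equiv1$ it also contains a line of first-order transitions, $\alpha=0$, $\beta>\beta_c$.

The exchange algorithm (Murray, Ghahramani and MacKay, 2006) avoids computing $\kappa(\theta)$ by using exact draws from (1). Liang, Jin, Song and Liu (2016) replaced these draws by resampling from an auxiliary chain. That chain alternates Gibbs updates with moves between parameter values, and it learns its weights by stochastic approximation Monte Carlo (SAMC). They proved that the resulting adaptive exchange (AEX) algorithm converges for a fixed model, and their experiments suggest that its main benefit comes under strong dependence. Their theorem does not bound the running time. It therefore leaves open whether AEX overcomes the phase transition or eventually suffers the same exponential slowdown as the Gibbs sampler.

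Earlier work on this question falls into three groups.

The first concerns the Gibbs sampler. Lubetzky and Sly (2012) proved a polynomial relaxation time at $\beta_c$ on boxes, with arbitrary boundary conditions and no field. For arbitrary fields, Ding, Song and Sun (2023) proved strong spatial mixing at each fixed $\beta<\beta_c$. Bauerschmidt and Dagallier (2024) obtained a bound in terms of the integrated susceptibility. At criticality their bound is polynomial in five or more dimensions, but not in the plane. For fixed $\beta>\beta_c$, fast convergence is known from special initial distributions (Gheissari and Sinclair, 2023) and under plus boundary conditions (Ganguly and Gheissari, 2026).

The second group concerns simulated tempering (Marinari and Parisi, 1992), which is what the auxiliary chain becomes when its weights are exact. Madras and Zheng (2003) proved rapid mixing for the mean-field Ising model, while Bhatnagar and Randall (2016) showed that a first-order transition can cause exponential slowness. The criterion of Woodard, Schmidler and Huber (2009) requires a partition into modes within which the local chain mixes rapidly. Rudzis (2026) gave further bounds for Gaussian mixtures and mean-field Potts models. Joint tempering in temperature and field for the planar Ising model was studied numerically by Nagai and Okamoto (2012).

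The third group leaves the spin representation. The algorithm of Jerrum and Sinclair (1993) approximates $\kappa(\theta)$ in polynomial time when the field has one sign, so (2) is already known to be tractable by a method specific to the Ising model. That method does not cover fields of mixed sign, and it gives no information about general-purpose algorithms such as Gibbs sampling, tempering or AEX.

This paper proves three results for bounded $\beta\ge 0$. Their common feature is uniformity in the external field.

- **Gibbs sampling (Theorem 3.1).** On any subset of an $L\times L$ square and under any field, the relaxation time is at most $L^C\exp\{CL(\beta-\beta_c)_+\}$. Up to the constant $C$, the full square in zero field attains this bound.
- **Tempering (Theorem 3.2).** On a domain without holes or bottlenecks, tempering over a fine monotone ladder has relaxation time polynomial in $n$ and the number of levels. The fields must be bounded and, when $\beta>\beta_c$, of one sign at each level. They may be arbitrarily weak, and the ladder may cover both sides of the first-order line.
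- **Posterior sampling (Theorem 3.3).** On the same domains, the version of AEX in Section 2 samples (2) to accuracy $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, for every $y$.

Two ideas drive the proofs. The first is a correlation inequality: under any field, the maximal correlation between two sets of spins is at most a single zero-field correlation. The second is a one-sided comparison: after local averaging, no configuration has appreciably lower energy than the equilibrium plus phase. A set in which the Gibbs sampler is trapped therefore cannot lose much probability under heating. This allows us to analyze tempering without identifying the traps.

Section 2 specifies the model and the algorithm. Section 3 presents the convergence results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 The Adaptive Exchange Algorithm for the Autologistic Model

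We first fix notation for the Gibbs sampler, and then describe the algorithm and its auxiliary parameters.

### 2.1 The Model and the Gibbs Sampler

Write $P_\theta$ and $\langle\cdot\rangle_\theta$ for probability and expectation under (1), and put $\tau=(\beta-\beta_c)_+$. We sometimes replace $\beta$ by edge-dependent couplings $J_e\ge0$. An infinite coupling forces the two spins to agree. Distances and diameters are measured in the supremum norm, and $\Lambda(v,r)$ is the set of sites of $D$ within distance $r$ of $v$.

One Gibbs update chooses a site uniformly and redraws its spin from its conditional law. Define

$$
\mathcal E_\theta(g)=\sum_{v\in D}\big\langle \operatorname{Var}_\theta(g\mid x_{D\setminus\{v\}})\big\rangle_\theta ,
$$

and let $\Gamma$ be the least constant such that $\operatorname{Var}_\theta(g)\le\Gamma\,\mathcal E_\theta(g)$ for all $g$. The relaxation time, or inverse spectral gap, of the Gibbs sampler is $t_{\rm rel}=n\Gamma$.

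Since $|E|\le2n$, parameters that differ by at most $1/n$ in every coordinate satisfy

$$
e^{-3}\le\frac{\varphi(x,\theta')}{\varphi(x,\theta)}\le e^3,\qquad P_{\theta'}(x)\le e^6P_\theta(x),\qquad \mathcal E_{\theta'}(g)\le e^6\mathcal E_\theta(g).\tag{3}
$$

The last inequality holds because an expected conditional variance is a minimal mean squared error.

For the tempering results, the domain must have no holes and no bottlenecks:

**(A₁)** The graph $(D,E)$ is connected, $n\ge2$, and every bounded face is a unit square. There is an integer $K\ge1$ such that, for every $v\in D$ and integer $r\ge1$, at most one component of $D\setminus\Lambda(v,r)$ has diameter greater than $Kr$.

Squares satisfy (A₁) with $K=2$. Rectangles satisfy it with $K$ depending only on their aspect ratio. Irregular boundaries are allowed.

Throughout, $M\ge1$ is a fixed upper bound on $\beta$. The letters $c$ and $C$ denote positive constants that depend at most on $K$ and $M$ and may change from line to line.

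### 2.2 The Algorithm

Let $\theta^{(1)},\dots,\theta^{(m)}$ be auxiliary parameters, called *levels*. They are the vertices of a connected graph of maximum degree at most $d$. The auxiliary chain has state $(z_t,I_t)$ and weights $w_t^{(1)},\dots,w_t^{(m)}$. It starts from any state, for example with $z_0=y$, and with all weights equal to one.

**Part 1: Auxiliary Chain**

1. (Sampling) Let the current state be $(z,i)$. With probability $1/2$, apply one Gibbs update to $z$ at $\theta^{(i)}$. Otherwise, propose each neighboring level $j$ with probability $1/d$, and accept it with probability
$$
\min\Big\{1,\frac{w^{(i)}\varphi(z,\theta^{(j)})}{w^{(j)}\varphi(z,\theta^{(i)})}\Big\}.
$$
If no level is accepted, keep the current state. Store the resulting state as $(z_t,I_t)$.

2. (Weight updating) For each $i$, set $\log w_t^{(i)}=\log w_{t-1}^{(i)}+a_t(1\{I_t=i\}-1/m)$, where $a_t=a\min\{1,N/t\}$.

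This is SAMC (Liang, Liu and Carroll, 2007). After $N$ auxiliary iterations, the target chain starts from any $\theta_0\in\Theta$ and takes one step per auxiliary iteration. Let $T(x)=(\sum_v\psi_vx_v,\sum_{uv\in E}x_ux_v)$.

**Part 2: Target Chain**

3. (Proposal) From the current value $\theta$, draw $\theta'$ from a symmetric density $q(\theta'|\theta)$. Reject it if $\theta'\notin\Theta$.

4. (Resampling) Let $\theta^{(i)}$ be a level nearest to $\theta'$. Draw $x$ from the stored configurations $z_t$ with $I_t=i$, with weights proportional to $\varphi(z_t,\theta')/\varphi(z_t,\theta^{(i)})$. Reject $\theta'$ if there are no such configurations.

5. (Exchange) Accept $\theta'$ with probability
$$
A(\theta,\theta',x)=\min\big\{1,\exp[(\theta'-\theta)\cdot(T(y)-T(x))]\big\}.\tag{4}
$$

This differs from the implementation of Liang et al. (2016) in three main ways. The gain is multiplied by a small factor $a$, and the weights are not truncated. Resampling uses only the nearest level. The levels form a fine grid over the support of the prior, instead of being selected by a pilot run.

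### 2.3 The Auxiliary Parameters

Our analysis of the auxiliary chain allows general levels $\theta^{(i)}=(h^{(i)},\beta^{(i)})$ subject to the following condition.

**(A₂)** All coordinates of all levels have absolute value at most $M$, and neighboring levels differ by at most $1/n$ in each coordinate. From every level with $\beta>\beta_c$ there is a path to a level with $\beta\le\beta_c$ along which $\beta$ and every $|h_v|$ are nonincreasing. The fields on this path are either all nonnegative or all nonpositive.

Different paths may have different signs. Ordinary tempering, which scales a one-signed field and the interaction together, satisfies (A₂) when its spacing is fine enough.

For AEX we use the nearest-neighbor grid

$$
\Theta\cap(n^{-1}\mathbb Z)^2,\qquad m=(2n+1)(n+1),\quad d=4.\tag{5}
$$

It satisfies (A₂) with $M=1$, since one can decrease $\beta$ while keeping $\alpha$ fixed.

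## 3 Convergence in Polynomial Time

Section 3.1 treats the Gibbs sampler in an arbitrary field. Section 3.2 applies that result on blocks to bound the relaxation time of the auxiliary chain with exact weights. Section 3.3 accounts for the learning of the weights and for the target chain.

### 3.1 Convergence of the Gibbs Sampler in an Arbitrary Field

We follow the block recursion of Lubetzky and Sly (2012), which requires control of the dependence between the two ends of a rectangle. They obtain this control from random-cluster crossings in zero field. The next lemma makes zero-field crossing estimates applicable under every field.

For disjoint nonempty sets of sites $A$ and $B$, set the field to zero and contract each set to a single spin. Let $\rho_0(A,B)$ be the correlation of these two spins.

**Lemma 3.1** *Consider an Ising model on any finite graph, with finite nonnegative couplings and an arbitrary real field. For all functions $g_1$ and $g_2$,*
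$$
\operatorname{Cov}\{g_1(x_A),g_2(x_B)\}\le\rho_0(A,B)\sqrt{\operatorname{Var}g_1(x_A)\operatorname{Var}g_2(x_B)} .
$$

The proof lifts the single-spin inequality of Ding, Song and Sun (2023) to arbitrary functions. It uses cross-ratios, in the spirit of Birkhoff (1957).

The near-critical crossing bounds of Duminil-Copin, Garban and Pete (2014) give the following estimate.

**Lemma 3.2** *Let $D$ be a rectangle with $a$ columns and $b$ rows, where $a\ge\max\{b,2\}$. Let its couplings lie in $[0,\beta]$, with $\beta\le M$. If $A$ and $B$ are its first and last $\lceil a/4\rceil$ columns, then $1-\rho_0(A,B)\ge e^{-C(1+a\tau)}$.*

For the lower bound, and again in Section 3.2, we need a contour estimate that remains valid as $\beta\downarrow\beta_c$. Among the edges whose two spins disagree, call two edges adjacent if they lie on a common bounded face. The resulting connected classes are the *contours*. The diameter of a contour is the diameter of its set of endpoints.

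**Lemma 3.3** *Assume (A₁). Let $h=0$, and let all couplings lie in $[\beta,\infty]$, where $\beta>\beta_c$. For every integer $r\ge1$, the probability that some contour has diameter greater than $r$ is at most $n^2e^{-2\tau r}$. If there is no such contour, all connected sets of constant spin with diameter greater than $2(K+2)r$ have the same spin.*

These lemmas determine the worst-case relaxation time up to a constant in the exponent.

**Theorem 3.1** *(Gibbs Sampler) Let $L\ge2$ and $0\le\beta\le M$. There are constants $c,C>0$, depending only on $M$, with the following properties.*

*(a) For every subset $D$ of an $L\times L$ square, all couplings in $[0,\beta]$ and every $h\in\mathbb R^D$,*
$$
t_{\rm rel}\le L^C\exp\{CL(\beta-\beta_c)_+\}.
$$

*(b) For the full square with coupling $\beta$ and zero field,*
$$
t_{\rm rel}\ge L^c\exp\{cL(\beta-\beta_c)_+\}.
$$

Thus, for bounded $\beta$, the relaxation time is polynomial for all fields exactly when $\beta\le\beta_c+O(L^{-1}\log L)$. Boundary conditions can be absorbed into the field, so part (a) includes them. It also covers autologistic regression with arbitrary covariates, every realization of a random field, and the posterior of an Ising image observed with conditionally independent noise.

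### 3.2 Convergence of the Auxiliary Chain with Exact Weights

With $w^{(i)}=\kappa(\theta^{(i)})$ held fixed, Step 1 is reversible with respect to

$$
\mu(x,i)=f(x|\theta^{(i)})/m .
$$

For $\beta>\beta_c$, define

$$
r=\Big\lceil\frac{2\log n}{\tau}\Big\rceil,\qquad R=2(K+2)r+1,\qquad \ell=\Big\lfloor\frac{\operatorname{diam}D}{10}\Big\rfloor .
$$

Call $\theta$ *cold* if $\beta>\beta_c$ and $R\le\ell$. Otherwise call it *warm*. The cold values of $\beta$ form an interval.

At a warm parameter, $\tau(1+\operatorname{diam}D)\le C\log n$, so Theorem 3.1 gives $\Gamma\le n^C$ on all of $D$. At a cold parameter, $\tau R\le C\log n$. The theorem then gives $\Gamma\le n^C$ on each block $B_v=\Lambda(v,R+2)$, under every boundary condition.

Let $\mathcal P$ be the event that no connected set of minus spins has diameter at least $\ell$. It represents the plus phase and does not depend on $\theta$. For a site or an edge $S$, let $x_S$ be the product of its spins.

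**Lemma 3.4** *Assume (A₁), and let $\theta$ be cold with $h\ge0$. Then $P_\theta(\mathcal P)\ge1/4$. For every site or edge $S$, every $v\in S$ and every configuration outside $B_v$,*
$$
\langle x_S\mid x_{D\setminus B_v}\rangle_\theta\le\langle x_S\mid\mathcal P\rangle_\theta+6n^{-2}.
$$

This is related to the spatial mixing within a phase of Gheissari and Sinclair (2023). The one-sided form holds for all outside configurations, however improbable. That is what permits a spectral gap bound.

**Lemma 3.5** *Assume (A₁). Let $\theta=(h,\beta)$ and $\theta'=(h',\beta')$ be cold, with $0\le h\le h'$ and $\beta\le\beta'\le M$. Suppose that they differ by at most $1/n$ in each coordinate, and put $\Delta=\sum_v(h'_v-h_v)+|E|(\beta'-\beta)$. Then, for every $g$,*
$$
\frac{\langle g^2\rangle_{\theta'}}{P_{\theta'}(\mathcal P)}\le e^{7\Delta/n}\Big\{\frac{\langle g^2\rangle_\theta}{P_\theta(\mathcal P)}+n^C\mathcal E_{\theta'}(g)\Big\}.
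$$

The direct comparison (3) loses a constant factor at each level, and hence an exponential factor along a ladder. In Lemma 3.5, the factors along a monotone path multiply to at most $e^{21M}$.

**Theorem 3.2** *(Tempering in Interaction and Field) Under (A₁) and (A₂), the auxiliary chain with exact weights has relaxation time at most $d\,m^5n^C$, where $C$ depends only on $K$ and $M$.*

### 3.3 Convergence of AEX

It remains to account for the unknown weights. Let $\xi_t$ be the vector with entries $\log\{w_t^{(i)}/\kappa(\theta^{(i)})\}$, centered to have sum zero. Convergence of this type of recursion for a fixed model was studied by Fort et al. (2015) and Dai and Liu (2020). We need a finite-time bound. Its proof uses entropy dissipation (Miclo, 1997), as in the analysis of locally stationary distributions by Liu et al. (2024).

**Lemma 3.6** *Suppose that the auxiliary chain with exact weights has relaxation time at most $t_*$, where $t_*\ge2$. Let $H_0\ge1$ bound both $\log(1/\min\mu)$ and $\|\xi_0\|_\infty$. For each $\epsilon\in(0,1)$ there are $a>0$ and an integer $N\ge\epsilon^{-2}$, determined by $(m,t_*,H_0,\epsilon)$, such that*
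$$
\mathbb E\Big|\frac1N\sum_{t=1}^Ng(z_t,I_t)-\mu(g)\Big|\le5\epsilon
$$
*for every initial state and every $g$ with values in $[0,1]$. Both $1/a$ and $N$ are bounded by a fixed polynomial in $m,t_*,H_0$ and $1/\epsilon$.*

For the target chain, we impose one further condition.

**(A₃)** The proposal density is symmetric and satisfies $q(\theta'|\theta)\ge q_0$ on $\Theta\times\Theta$, for some $q_0\in(0,1]$.

The uniform proposal satisfies (A₃), as does a Gaussian random walk with a fixed nonsingular covariance.

**Lemma 3.7** *Assume (A₃), and replace Step 4 by an exact draw from $f(\cdot|\theta')$. For every $y$ and $\theta_0$, the total variation distance from (2) after $k$ steps is at most $\exp\{-kq_0/(9e^{13}n^3)\}$.*

Combining these two lemmas with Theorem 3.2 gives the guarantee for the complete algorithm.

**Theorem 3.3** *(Adaptive Exchange) Assume (A₁) and (A₃), let $\psi\in[0,1]^D$, and use the grid (5). For every $\varepsilon\in(0,1)$ there are $a$, $N$ and $k$, depending only on $(n,\varepsilon,q_0,K)$, with*
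$$
\max\{1/a,N,k\}\le\{n/(\varepsilon q_0)\}^C,
$$
*such that the algorithm of Section 2.2 satisfies*
$$
\big\|\mathcal L(\theta_k)-\pi(\cdot|y)\big\|_{\rm TV}\le\varepsilon
$$
*for every dataset $y$ and all initial states. The total number of arithmetic operations and random draws is polynomial in $n$, $1/\varepsilon$ and $1/q_0$.*

The data need not have been generated by the model.

## 4 Conclusion

For the planar autologistic model with nonnegative interaction, no external field can make the Gibbs sampler's relaxation time superpolynomial at or before the critical point. At any fixed $\beta>\beta_c$, its worst-case relaxation time is exponential in the side length. Moves between parameter values remove this barrier for fields of one sign, even when the ladder crosses the first-order line. This proves, for a version of AEX, the efficiency under strong dependence that the experiments of Liang et al. (2016) suggested.

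The exponents have not been optimized and are too large to guide practical tuning. We have not analyzed the pilot-based choice of levels or resampling from all levels at once. Theorem 3.2 makes no claim for mixed-sign fields when $\beta>\beta_c$, or for domains with holes or bottlenecks. Lemma 3.1 holds on every graph, but the crossing and contour estimates are planar.

## Appendix: Proofs

### A.1 Results Used from the Literature

**(F1)** For nonnegative couplings and any field, the Ising law and all its marginals are log-supermodular (Karlin and Rinott, 1980). Raising fields or conditioning spins to be plus increases the law stochastically. We also use the standard random-cluster representation, with cluster weight 2 and edge parameters $p_e=1-e^{-2J_e}$. This measure is positively associated, has the domain Markov property, and increases with its edge parameters and with wiring (Grimmett, 2006).

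**(F2)** For the same nonnegative couplings, if $|h'_v|\le h_v$ for all $v$, then $\langle x_S\rangle_{h'}\le\langle x_S\rangle_h$ for every set $S$. This is the Griffiths–Ginibre comparison inequality (Ginibre, 1970).

**(F3)** For nonnegative couplings and distinct vertices $u,v$, the difference
$$
\langle x_u\mid x_v=1\rangle-\langle x_u\mid x_v=-1\rangle
$$
is largest when the field vanishes everywhere (Ding, Song and Sun, 2023, Theorem 1.1).

**(F4)** Put $p_c=1-e^{-2\beta_c}$. For each $\lambda>0$ there is $c_+<1$ with the following property. If $|p-p_c|\le\lambda/s$, then under any boundary condition, an $s\times s$ or $s\times2s$ rectangle has an open random-cluster crossing in a given direction with probability at most $c_+$ (Duminil-Copin, Garban and Pete, 2014, Theorem 1.3).

**(F5)** Let $G\subset G'$ be finite graphs with nonnegative couplings and zero field. Take independent sourceless random currents on $G$ and $G'$. The probability that their sum connects $u$ and $v$ within $G$ is $\langle x_ux_v\rangle_G\langle x_ux_v\rangle_{G'}$. This follows from the switching lemma for nested graphs (Aizenman, Duminil-Copin and Sidoravicius, 2015, Lemma 2.2). The edges on which a sourceless current is odd form an even subgraph, with probability proportional to the product of $\tanh J_e$ over its edges.

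**(F6)** Let $\beta>\beta_c$, and define $\beta^*<\beta_c$ by $\tanh\beta^*=e^{-2\beta}$. On $\mathbb Z^2$ in zero field,
$$
\langle x_ux_v\rangle_{\beta^*}\le e^{-2(\beta-\beta^*)\|u-v\|_\infty}\le e^{-2\tau\|u-v\|_\infty}.
$$
The decay rate along an axis is exactly $2(\beta-\beta^*)$; see Beffara and Duminil-Copin (2012, Theorem 2). Supermultiplicativity gives the bound along an axis, and the inequality of Messager and Miracle-Solé (1977) extends it to all directions.

### A.2 Proof of Lemma 3.1

Let $U(a,b)=\log P(x_A=a,x_B=b)$, and write $+$ and $-$ for the constant configurations. Set
$$
\Delta=U(+,+)+U(-,-)-U(+,-)-U(-,+).
$$
By (F1), the function $U(a,\cdot)-U(a',\cdot)$ is increasing whenever $a\ge a'$. Its oscillation, meaning its maximum minus its minimum, is then $V(a)-V(a')$. Here $V(a)=U(a,+)-U(a,-)$, which is increasing in $a$.

For arbitrary $a,a'$, insert either $a\wedge a'$ or $a\vee a'$ between them. This gives two bounds on the oscillation of $U(a,\cdot)-U(a',\cdot)$:
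$$
V(a)+V(a')-2V(a\wedge a')\qquad\text{and}\qquad 2V(a\vee a')-V(a)-V(a').
$$
Their average is at most $V(+)-V(-)=\Delta$. Thus every cross-ratio of the joint law of $(x_A,x_B)$ is at most $e^\Delta$.

Now contract $A$ and $B$, keeping the fields. The two contracted spins have a joint law proportional to
$$
\exp\{(\Delta/4)s_As_B+\lambda_As_A+\lambda_Bs_B\}.
$$
Change the field at the first spin so that $\lambda_A=0$. This does not change $\Delta$. The difference in (F3) is now $2\tanh(\Delta/4)$, while its zero-field value is $2\rho_0$. Hence $\tanh(\Delta/4)\le\rho_0$.

Let $p$ and $p'$ be the conditional probabilities of an event for $x_B$, given two values of $x_A$. Their odds ratio is at most $e^\Delta$, which implies $p-p'\le\tanh(\Delta/4)$. The same holds with $A$ and $B$ interchanged. Therefore the operator
$$
g_1\mapsto\mathbb E\{\mathbb E(g_1\mid x_B)\mid x_A\}
$$
multiplies oscillations by at most $\rho_0^2$. Its eigenvalues on mean-zero functions are consequently at most $\rho_0^2$. The largest of them is the squared maximal correlation. ∎

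### A.3 Proof of Lemma 3.2

Let $Z^{++}$ and $Z^{+-}$ be the zero-field partition functions with the indicated constant spins on $A$ and $B$. Let $\phi$ be the random-cluster measure with $A\cup B$ wired. Then
$$
1-\rho_0=\frac{2Z^{+-}}{Z^{++}+Z^{+-}}\ge\frac{Z^{+-}}{Z^{++}}=\phi(\text{no open path joins }A\text{ to }B).
$$
The distance between $A$ and $B$ is $w=a-2\lceil a/4\rceil+1\ge a/4$. Put $s=\min\{w,\lceil1/\tau\rceil\}$, with $s=w$ if $\tau=0$, and put $k=\lceil b/s\rceil$. Translate so that the last column of $A$ has abscissa zero and the bottom row has ordinate zero. Any path from $A$ to $B$ contains a horizontal crossing of
$$
Q=[0,s]\times[0,(k+2)s].
$$
By monotonicity, it suffices to bound from below the probability of no such crossing under the wired measure on $Q$ with $p=1-e^{-2(\beta_c+\tau)}$. Here $|p-p_c|\le2\tau\le2(1+M)/s$.

For $0\le j\le k$, consider two decreasing events:

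- $[0,s]\times[js,(j+2)s]$ has no horizontal open crossing;
- $[0,s]\times[(j+1)s,(j+2)s]$ has no vertical open crossing.

By (F4) and the domain Markov property, each has probability at least $1-c_+$. The first events supply vertical dual crossings. The second supply horizontal dual crossings that join consecutive vertical ones. Together they give a dual path from the bottom of $Q$ to its top, which blocks every horizontal open crossing.

By positive association, the intersection has probability at least $(1-c_+)^{2k+2}$. Since $b/s\le\max\{4,a\tau\}$, the claim follows. ∎

### A.4 Proof of Lemma 3.3

Let $G'$ be the planar dual of $(D,E)$, and let $G$ be obtained by deleting the vertex of the outer face. By (A₁), $G$ is a subgraph of the dual square lattice with at most $n$ vertices.

The disagreeing edges form an even subgraph of $G'$, with probability proportional to $\prod_e e^{-2J_e}$. They therefore have the law of the odd edges of a sourceless current on $G'$, with dual couplings given by $\tanh J_e^*=e^{-2J_e}$. These couplings satisfy $J_e^*\le\beta^*$. By (F5), monotonicity of correlations in the couplings, and (F6), the disagreeing edges connect faces $u,v$ within $G$ with probability at most $e^{-2\tau\|u-v\|_\infty}$.

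A contour of diameter greater than $r$ connects two bounded faces whose centers are at distance at least $r$. A union bound proves the first assertion.

Each contour contains an even number of edges of every bounded face. Since these faces generate the cycle space, each contour is an edge cut. Two spins differ exactly when an odd number of these cuts separate their sites.

Suppose that all contours have diameter at most $r$. Fix one contour and one of its endpoints $v$. All its endpoints lie in $\Lambda(v,r)$. Every component of $D\setminus\Lambda(v,r)$ is adjacent to $\Lambda(v,r)$, so each component of diameter at most $Kr$ lies in $\Lambda(v,(K+2)r)$. A set of diameter greater than $2(K+2)r$ must therefore meet the unique larger component.

That component lies on one side of the cut. A connected set of constant spin also lies on one side. Hence no contour separates two connected constant-spin sets of diameter greater than $2(K+2)r$, and their spins agree. ∎

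### A.5 Proof of Theorem 3.1

*(a)* By adding isolated sites and allowing zero couplings, we may assume that $D$ is the full square. Let $\Gamma(a,b)$ be the supremum of $\Gamma$ on an $a\times b$ rectangle, over all fields and all couplings in $[0,\beta]$. Then $\Gamma(1,1)=1$.

For $a\ge\max\{b,2\}$, take $A$ and $B$ as in Lemma 3.2. Conditional expectations given $x_A$ and given $x_B$ are orthogonal projections. By Lemma 3.1, their sum has norm at most $1+\rho_0$ on mean-zero functions. Therefore
$$
(1-\rho_0)\operatorname{Var}g\le\langle\operatorname{Var}(g\mid x_A)\rangle+\langle\operatorname{Var}(g\mid x_B)\rangle .
$$
Each conditional law is a model on a smaller rectangle with a modified field. Lemma 3.2 now gives
$$
\Gamma(a,b)\le2e^{C(1+a\tau)}\,\Gamma(a-\lceil a/4\rceil,b).
$$
Start from $(L,L)$ and always reduce the longer side. Every two steps multiply the longer side by at most $3/4$. There are thus $O(\log L)$ steps, and the longer sides sum to at most $8L$. This proves (a).

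*(b)* The test function $x_v$ gives $t_{\rm rel}\ge n=L^2$, which suffices when $L<20$. Now let $L\ge20$, $\beta>\beta_c$ and $r=\lfloor L/20\rfloor$. Let $\mathcal G$ be the event that every contour has diameter at most $r$.

For $x\in\mathcal G$, let $U_\gamma$ be the smaller side of the cut given by a contour $\gamma$. If $v$ is an endpoint of $\gamma$, then $D\setminus\Lambda(v,r)$ is connected and contains more than half the sites. Hence $U_\gamma\subset\Lambda(v,r)$. There is a unique sign $s(x)$ such that
$$
x_u=s(x)\prod_\gamma(-1)^{1\{u\in U_\gamma\}}\qquad\text{for all }u\in D,\tag{6}
$$
and $s(-x)=-s(x)$.

Suppose that $x,x'\in\mathcal G$ differ only at $w$. Their contours with no endpoint in $\Lambda(w,1)$ are the same. All other contours have $U_\gamma\subset\Lambda(w,r+1)$. Evaluating (6) outside this box gives $s(x)=s(x')$.

It follows that $g=s1_{\mathcal G}$ satisfies $\operatorname{Var}g=P(\mathcal G)$ and $\mathcal E(g)\le nP(\mathcal G^c)$. If $n^2e^{-2\tau r}\le1/2$, Lemma 3.3 gives
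$$
t_{\rm rel}\ge e^{2\tau r}/(2n^2).
$$
Otherwise this inequality is trivial. Multiplying it by $t_{\rm rel}^3\ge n^3$ yields $t_{\rm rel}^4\ge ne^{2\tau r}/2$, which proves (b). ∎

### A.6 Proof of Lemma 3.4

Put $\eta=n^{-2}$, and call a connected set *long* if its diameter is at least $R$. By Lemma 3.3, in zero field the probability of having both a long plus set and a long minus set is at most $\eta$. Since $\ell\ge R$, spin-flip symmetry gives $P(\mathcal P)\ge(1-\eta)/2\ge1/4$ in zero field. The event $\mathcal P$ is increasing, so the bound also holds for $h\ge0$.

For $W\subset D$, let $P^W$ and $\langle\cdot\rangle^W$ refer to the model conditioned to be plus outside $W$. If $D\setminus W$ contains a long set $O$, then
$$
P^W(\text{there is a long minus set})\le\eta.\tag{7}
$$
To see this, note that the event is decreasing. We may therefore remove the field and condition only on $O$ being plus. By symmetry, the resulting probability equals that of having long sets of both signs, given that the spins in $O$ agree. Lemma 3.3, with infinite couplings inside $O$, bounds it by $\eta$.

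We use the following standard exploration twice. For $B\subset D$, form $U_B(x)$ by deleting from $B$ all minus clusters that meet $D\setminus B$, together with their neighbors. The event $\{U_B=U\}$ is determined by the spins outside $U$. On this event, every site outside $U$ that is adjacent to $U$ is plus. Given the event and the outside spins, the spins in $U$ therefore have law $P^U$.

*Step 1: comparing plus boundary conditions.* Suppose that $B_v\subset W$ and that $D\setminus W$ contains a long set. Explore $B_v$ under $P^W$. A site $u\in S$ can lie outside $U_{B_v}$ only if there is a long minus set. When $u\in U_{B_v}$, its conditional mean is at least $\langle x_u\rangle^{B_v}$, by monotonicity. Thus (7) gives
$$
0\le\langle x_u\rangle^{B_v}-\langle x_u\rangle^W\le2\eta .
$$
A monotone coupling of $P^W$ and $P^{B_v}$ consequently disagrees at $u$ with probability at most $\eta$. Since $|S|\le2$,
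$$
\big|\langle x_S\rangle^{B_v}-\langle x_S\rangle^W\big|\le4\eta.\tag{8}
$$

*Step 2: comparing with the plus phase.* Now explore $B=\Lambda(v,3\ell)$ under $P_\theta(\cdot\mid\mathcal P)$, and put $W=U_B$. On $\mathcal P$ we have $B_v\subset\Lambda(v,2\ell)\subset W$.

Some site is at distance at least $5\ell$ from $v$. A path from that site to $v$ contains a connected segment outside $B$ of diameter at least $2\ell-1\ge R$. Hence (7) and (8) apply to $W$.

No minus cluster meets both $W$ and its complement. Given $W$ and the outside spins, the law inside $W$ is therefore $P^W(\cdot\mid\mathcal P)$. By (7), this last conditioning changes the mean of $x_S$ by at most $2\eta$. Averaging and applying (8), we obtain
$$
\langle x_S\mid\mathcal P\rangle_\theta\ge\langle x_S\rangle^{B_v}-6\eta .
$$

Finally, since $h\ge0$, the effective field in $B_v$ under any boundary condition is bounded in absolute value by the effective field under the plus condition. By (F2),
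$$
\langle x_S\mid x_{D\setminus B_v}\rangle_\theta\le\langle x_S\rangle^{B_v}.
$$
This completes the proof. ∎

### A.7 Proof of Lemma 3.5

For independent copies $X,X'$ from any law,
$$
|\operatorname{Cov}(g^2,x_S)|\le\mathbb E|g(X)^2-g(X')^2|\le3\sqrt{\operatorname{Var}(g)\,\mathbb Eg^2}\le n^{-1}\mathbb Eg^2+3n\operatorname{Var}(g).
$$
Apply this conditionally on the spins outside $B_v$, where $v\in S$. The expected conditional variance of $g$ is at most $n^C\mathcal E(g)$, by Theorem 3.1. Together with Lemma 3.4, this gives
$$
\langle g^2x_S\rangle\le\big\{\langle x_S\mid\mathcal P\rangle+7/n\big\}\langle g^2\rangle+n^C\mathcal E(g)\tag{9}
$$
at every cold parameter with nonnegative field and $\beta\le M$.

Let $\theta_s=\theta+s(\theta'-\theta)$ for $0\le s\le1$. All these parameters are cold. Let $\delta_S\ge0$ be the change, from $\theta$ to $\theta'$, in the coefficient of $x_S$ in $\log\varphi$. Then $\sum_S\delta_S=\Delta\le3$.

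Differentiating $Y(s)=\langle g^2\rangle_{\theta_s}/P_{\theta_s}(\mathcal P)$ gives
$$
Y'(s)=\frac{1}{P_{\theta_s}(\mathcal P)}\sum_S\delta_S\Big\{\langle g^2x_S\rangle_{\theta_s}-\langle g^2\rangle_{\theta_s}\langle x_S\mid\mathcal P\rangle_{\theta_s}\Big\}.
$$
By (9), (3) and $P_{\theta_s}(\mathcal P)\ge1/4$,
$$
Y'(s)\le(7\Delta/n)Y(s)+n^C\mathcal E_{\theta'}(g).
$$
Gronwall's inequality finishes the proof. ∎

### A.8 Proof of Theorem 3.2

Use the subscript $i$ for quantities at $\theta^{(i)}$, and let $\|\cdot\|_i$ be the norm of $L^2(P_i)$. For $F(x,i)=F_i(x)$, the Dirichlet form of the auxiliary chain is
$$
\mathcal Q(F)=\frac1{2nm}\sum_i\mathcal E_i(F_i)+\frac1{2dm}\sum_{\{i,j\}:\,i\sim j}\ \sum_x\min\{P_i(x),P_j(x)\}\{F_i(x)-F_j(x)\}^2.\tag{10}
$$
Put $\Xi=\{dm\mathcal Q(F)\}^{1/2}$. By (3) and (10),
$$
\mathcal E_i(F_i)\le2n\Xi^2,\qquad\|F_i-F_j\|_i\le C\Xi\quad\text{for }i\sim j.\tag{11}
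$$
At a warm level, Theorem 3.1 gives $\operatorname{Var}_i(F_i)\le n^C\Xi^2$.

Let $i$ be cold. Follow a path given by (A₂), with loops erased, until its first warm level. Write this path as $i=i_0,\dots,i_k$, where $k\le m$. By spin-flip symmetry, we may suppose that its fields are nonnegative. Set $b=\langle F_{i_k}\rangle_{i_k}$ and
$$
Y_j=\|F_{i_j}-b\|_{i_j}\big/\sqrt{P_{i_j}(\mathcal P)},\qquad0\le j<k.
$$
The warm-level bound, (3) and (11) give $Y_{k-1}\le n^C\Xi$.

For $j<k-1$, apply Lemma 3.5 to $g=F_{i_j}-b$. Take square roots, and then use the triangle inequality and (11). This gives
$$
Y_j\le e^{4\Delta_j/n}\{Y_{j+1}+n^C\Xi\},
$$
where $\Delta_j$ is the value of $\Delta$ for this step. The path is monotone, so $\sum_j\Delta_j\le3nM$. Therefore $Y_0\le mn^C\Xi$. We have shown that, at every level,
$$
\sqrt{\operatorname{Var}_i(F_i)}\le mn^C\Xi .
$$

For neighboring levels, (3) now gives
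$$
|\langle F_i\rangle_i-\langle F_j\rangle_j|\le\|F_i-F_j\|_i+e^3\sqrt{\operatorname{Var}_j(F_j)}\le mn^C\Xi.
$$
The graph of levels is connected, so any two level means differ by at most $m^2n^C\Xi$. The variance decomposition yields
$$
\operatorname{Var}_\mu(F)\le m^4n^C\Xi^2=d\,m^5n^C\mathcal Q(F).\qquad∎
$$

### A.9 Proof of Lemma 3.6

For $\xi\in\mathbb R^m$ with $\sum_i\xi_i=0$, define
$$
W(\xi)=\frac1m\sum_ie^{\xi_i}\ge1,\qquad\mu_\xi(x,i)=e^{-\xi_i}\mu(x,i).
$$
The kernel $\mathsf P_\xi$ of Step 1 is reversible with respect to the unnormalized measure $\mu_\xi$. Its spectrum lies in $[-1/2,1]$, because the Gibbs update is an average of projections. Let $\mathcal Q_\xi$ be its Dirichlet form with respect to $\mu_\xi$. Comparing terms with (10) gives
$$
\mathcal Q_\xi\ge e^{-\max_i\xi_i}\mathcal Q\ge\mathcal Q/\{mW(\xi)\}.\tag{12}
$$

*Step 1: fixed weights.* Run $\mathsf P=\mathsf P_\xi$ from any state. Let $\nu_s$ be its law at time $s$, and put $F_s=(\nu_s/\mu_\xi)^{1/2}$. The decrease in relative entropy from time $s$ to time $s+1$ equals the Kullback–Leibler divergence between the joint laws $\nu_s(z)\mathsf P(z,z')$ and $\nu_{s+1}(z')\mathsf P(z',z)$. By the Hellinger lower bound, this is at least
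$$
\sum_{z,z'}\mu_\xi(z)\mathsf P(z,z')\{F_s(z)-F_{s+1}(z')\}^2\ge\langle F_s,(\mathrm{Id}-\mathsf P^2)F_s\rangle_{\mu_\xi}\ge\tfrac12\mathcal Q_\xi(F_s).
$$
The first inequality holds because conditional expectation minimizes squared error.

Any $H\ge H_0+2\|\xi\|_\infty$ bounds the initial relative entropy. Hence $\sum_s\mathcal Q_\xi(F_s)\le2H$. For a window of length $N_1$, (12) gives
$$
\frac1{N_1}\sum_{s=1}^{N_1}m\operatorname{Var}_\mu(F_s)\le\delta^2W(\xi),\qquad\delta^2=\frac{2m^2t_*H}{N_1}.
$$

Put $\chi(x,i)=\min\{e^{-\xi_i},m\}$. Then $\mu(\chi)\ge1$: this is immediate if some entry is truncated, and otherwise follows from Jensen's inequality. Also $\mu(\chi F_s^2)\le1$. The triangle inequality in $L^2(\chi\mu)$ gives
$$
\mu(F_s)\le1+\sqrt{m\operatorname{Var}_\mu(F_s)},
\qquad\text{and so}\qquad
\sqrt{\mu(F_s^2)}\le1+2\sqrt{m\operatorname{Var}_\mu(F_s)}.
$$
Since $\mathbb Ee^{\xi_{I_s}}=\mu(F_s^2)$, it follows that, when $\delta\le1$,
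$$
\frac1{N_1}\sum_{s=1}^{N_1}\mathbb Ee^{\xi_{I_s}}\le1+8\delta W(\xi).\tag{13}
$$

*Step 2: changing weights.* Let $N$ be a multiple of $N_1$, and put $G=aN$. During the first $N$ iterations, the weight error has supremum norm at most $H_0+G$. We may therefore take $H=3H_0+2G$.

Consider a window of length $N_1$ that starts with weight error $\xi$. Within this window, each log weight changes by at most $aN_1$. Since $\min\{1,e^u\}$ is 1-Lipschitz, the adaptive and fixed-weight chains can be coupled throughout the window with failure probability at most $aN_1^2$.

The gradient of $\log W$ is the probability vector with entries $e^{\xi_i}/\{mW(\xi)\}$. Its Hessian is a covariance matrix, so the second-order remainder over the window is at most $(aN_1)^2/2$. By (13), the conditional expected change in $\log W$ is at most
$$
\frac{aN_1}{m}\Big\{\frac1{W(\xi)}-1+8\delta+2maN_1^2\Big\}.
$$
Initially $\log W\le H_0$, and $\log W$ is always nonnegative. Summing over the windows shows that the average of $\mathbb E(1-1/W)$ at their starting times is at most
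$$
\gamma=mH_0/G+8\delta+2maN_1^2.\tag{14}
$$

Fix $\zeta\in(0,1]$, and call a window *bad* if it starts with $\|\xi\|_\infty>\zeta$. Since $e^u-1-u\ge\min\{u^2,1\}/3$, a bad window starts with $1-1/W\ge\zeta^2/(4m)$. The expected fraction of bad windows is thus at most $4m\gamma/\zeta^2$.

*Step 3: averages.* Put
$$
b=\lceil t_*\{H_0+\log(1/\epsilon)\}\rceil,\qquad N_0=\lceil2b/\epsilon^2\rceil .
$$
From any state, the exact-weight chain can be coupled to agree with a stationary copy from time $b$ onward, with failure probability at most $\epsilon$. A stationary average of $g$ over $N_0$ steps has variance at most $2t_*/N_0$. Hence the exact-weight average over $N_0$ steps has expected absolute error at most $3\epsilon$.

Set $\zeta=\epsilon/(2N_0)$ and $\gamma_0=\epsilon\zeta^2/(4m)$. Make the following choices in order:

1. Take $G=\lceil3mH_0/\gamma_0\rceil$.
2. Let $N_1$ be the least positive multiple of $N_0$ for which $8\delta\le\gamma_0/3$.
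3. Take $1/a=N_1\lceil6mN_1/\gamma_0\rceil$ and $N=G/a$.

All these quantities are polynomially bounded. They give $N\ge\epsilon^{-2}$, $\gamma\le\gamma_0$ and $aN_1\le\zeta$. Bad windows therefore contribute at most $\epsilon$ to the expected error.

Throughout any other window, the weight error is at most $2\zeta$. Divide such a window into pieces of length $N_0$. Each piece can be coupled to the exact-weight chain with failure probability at most $2\zeta N_0=\epsilon$. Its average thus has expected error at most $4\epsilon$. The total is at most $5\epsilon$. ∎

### A.10 Proof of Lemma 3.7

Let $\hat\theta$ maximize the likelihood over $\Theta$, and fix $\theta\in\Theta$. Put
$$
Z=(\hat\theta-\theta)\cdot\{T(y)-T(x)\}.
$$
The first-order condition on the convex set $\Theta$ gives $\langle Z\rangle_{\hat\theta}\ge0$. Since $Z\le8n$, we have $P_{\hat\theta}(Z>-1)\ge1/(9n)$.

Let $\theta'\in\Theta$ satisfy $\|\theta'-\hat\theta\|_\infty\le1/n$. Replacing $\hat\theta$ by $\theta'$ changes $Z$ by at most 6. By (3) and (4),
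$$
\bar A(\theta,\theta'):=\langle A(\theta,\theta',x)\rangle_{\theta'}\ge e^{-13}/(9n).
$$
The set of such $\theta'$ does not depend on $\theta$ and has area at least $n^{-2}$. The exchange kernel therefore satisfies a Doeblin condition with constant $q_0/(9e^{13}n^3)$. It is reversible with respect to (2) (Murray, Ghahramani and MacKay, 2006), which proves the claim. ∎

### A.11 Proof of Theorem 3.3

On $\Theta$ we have $|\log\varphi|\le3n$, so $H_0=7n+\log m$ is admissible in Lemma 3.6. Theorem 3.2 supplies $t_*\le n^C$. Put
$$
k=\lceil9e^{13}n^3q_0^{-1}\log(2/\varepsilon)\rceil,\qquad\epsilon=\frac{\varepsilon}{24e^6mk},
$$
and take $a$ and $N$ from Lemma 3.6. Then $k/N\le\epsilon$.

For $g$ with values in $[0,1]$, let $\hat\mu_t(g)$ be its average over the first $t$ auxiliary states. For $N\le t\le N+k$,
$$
\mathbb E|\hat\mu_t(g)-\mu(g)|\le5\epsilon+k/N\le6\epsilon.\tag{15}
$$

Fix $\theta,\theta'\in\Theta$, and let $i$ be the level used in Step 4. Define
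$$
g_0(x,j)=e^{-3}1\{j=i\}\frac{\varphi(x,\theta')}{\varphi(x,\theta^{(i)})},\qquad g_1(x,j)=g_0(x,j)A(\theta,\theta',x).
$$
By (3), both functions take values in $[0,1]$, and $\mu(g_0)\ge e^{-6}/m$. Moreover, $\mu(g_1)=\bar A(\theta,\theta')\mu(g_0)$.

Let $\hat A_t$ be the acceptance probability of AEX given the stored states. Then $\hat\mu_t(g_1)=\hat A_t\hat\mu_t(g_0)$, including when no state is stored at level $i$. Since $0\le\hat A_t\le1$, (15) gives
$$
\mathbb E|\hat A_t-\bar A|\le\frac{\mathbb E|\hat\mu_t(g_1)-\mu(g_1)|+\mathbb E|\hat\mu_t(g_0)-\mu(g_0)|}{\mu(g_0)}\le12e^6m\epsilon=\frac{\varepsilon}{2k}.\tag{16}
$$

Run the exact exchange chain independently of the auxiliary chain. Couple AEX to it by using common proposals and common acceptance uniforms until the two first differ. The exact chain's states and proposals are independent of the stored auxiliary states. Thus (16) bounds the probability of a first disagreement at any given step by $\varepsilon/(2k)$.

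The two chains consequently agree at time $k$ with probability at least $1-\varepsilon/2$. By Lemma 3.7, the exact chain is then within $\varepsilon/2$ of the posterior. Finally, the algorithm performs $N+k$ auxiliary iterations and $k$ resampling steps, each of polynomial cost. ∎
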